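# The $\sqrt{T\log T}$ Law for Mean-Variance Control of Non-Degenerate Periodic Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The precommitment mean-variance problem is studied over a long horizon $T$ for a non-degenerate controlled diffusion with time-independent, periodic, Lipschitz coefficients. Drift, volatility and reward may all be controlled. Outside two exceptional cases, which are also solved, the value is $\rho T-(1+o(1))\sigma_*\sqrt{T\log T}$. The constants $\rho$ and $\sigma_*$ come from non-degenerate ergodic HJB equations and do not depend on the risk aversion. If the coefficients are Lipschitz in the control and the Hamiltonian falls off quadratically from its maximum, an explicit formula and an explicit strategy are accurate to $O(\log T)$, and this order is sharp. Analogous results hold for every absolute central moment of order $p\ge2$. When $\sigma_*>0$, well-posed periodic feedbacks that ignore the accumulated reward lose at least a multiple of $T$. For compounded rewards with a riskless action, the exact exponential growth rate of the value is found.

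**keywords:** mean-variance, stochastic control, ergodic Hamilton-Jacobi-Bellman equation, long horizon, risk-sensitive control.

## 1 Introduction

Dynamic mean-variance problems have explicit solutions in linear models, see Li and Ng [11], Zhou and Li [23] and Bielecki et al. [4]. For a general diffusion, Aivaliotis and Veretennikov [1] adjoin the accumulated reward to the state. This reduces the problem to a static optimisation over solutions of a degenerate HJB equation, which is then regularised or solved numerically. The reduction does not reveal how large the value is, what good strategies do, or how much the extra state variable contributes. It is also noted in [1] that the method is impractical for moments above the second. We answer these questions for long horizons in the periodic setting.

The classical long-run theory, due to Mandl [13], minimises the asymptotic variance among stationary policies with the best mean; see [9] for diffusions. Central limit approximations for risk criteria under stationary policies are used by Yu et al. [22]. Arlotto and Steele [3] prove a central limit theorem that applies to mean-optimal policies. In these works the variance grows linearly in $T$. Mannor and Tsitsiklis [14] showed for Markov decision processes that observing the accumulated reward can help. We are not aware of a published result giving the resulting long-horizon value.

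Let $(W_t,\mathcal F_t)$ be a $d_1$-dimensional Wiener process and consider
$$
\begin{aligned}
dX_t&=b(\alpha_t,X_t)\,dt+\sigma(\alpha_t,X_t)\,dW_t, & X_0&=x\in\mathbb R^d,\\
dY_t&=f(\alpha_t,X_t)\,dt+h(\alpha_t,X_t)\cdot dW_t, & Y_0&=0 .
\end{aligned}\tag{1}
$$
A strategy $\alpha\in\mathcal A$ is a progressively measurable process with values in a compact subset $A$ of a Euclidean space. The total reward is $G_T=Y_T+\Phi(X_T)$. For fixed $\theta>0$ and $p\ge2$ put
$$
v_T^\alpha=EG_T-\theta\,E|G_T-EG_T|^p,\qquad v_T=\sup_{\alpha\in\mathcal A}v^\alpha_T .
$$
The functional of [1] corresponds to $p=2$ and $h=0$. Throughout the paper we assume:

**(A$_P$)**
- The functions $b,\sigma,f,h$ are continuous, $\mathbb Z^d$-periodic in $x$, and Lipschitz in $x$ uniformly in $a$.
- The function $\Phi$ is bounded, Borel and periodic.
- The matrix $\sigma\sigma^T$ is uniformly non-degenerate.

Let $\rho$ and $\rho_-$ be the largest and the smallest long-run mean reward, and let $\sigma_*^2$ be the minimal variance rate defined in Section 2. Suppose that $\rho_-<\rho$ and $\sigma_*>0$. Our main result, Theorem 4.3, gives
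$$
\rho T-v_T\sim\sigma_*\sqrt{(p-1)\,T\log T}
$$
with no convexity, smoothness or uniqueness assumption on the optimal control. Under the additional condition of Lemma 2.2(iii), it determines $v_T$ up to $O(\log T)$. For the variance this yields
$$
v_T=\rho T-\sigma_*\sqrt T\,\Big(\log T-2\log\log T+\log\frac{2e^2\theta^2\sigma_*^2}{\pi}+o(1)\Big)^{1/2}.\tag{2}
$$
Thus the price of risk aversion is sublinear, and its leading term does not involve $\theta$. Theorem 5.2 shows that the price is at least linear for well-posed periodic feedbacks of $(t,x)$ alone. Theorem 6.1 treats the wealth $e^{Y_T}$ when a riskless action is available.

The proof has two parts. First, the least expected shortfall below a level is compared with that of a Gaussian variable. The comparison must hold in tails of polynomially small probability and uniformly over all strategies, so a central limit theorem does not suffice. Second, any surplus above the level is removed with a bounded error. The idea that a mean-variance optimiser gains by discarding surplus is known, see [6, 12, 18].

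## 2 Ergodic HJB Equations

Write $L^au=\frac12\operatorname{tr}(\sigma\sigma^T(a,x)D^2u)+b(a,x)\cdot\nabla u$. Constants $c,C>0$ may depend on the data, $\theta$ and $p$. They never depend on $T$, $x$ or the strategy, and $T$ is always taken large. Besides the strong maximum principle, we use three known facts.

**(F1)** Let $F(a,x)$ be continuous, periodic and uniformly Lipschitz in $x$. Then $\max_a\{L^au+F\}=\text{const}$ has a periodic solution $u\in C^{2,\beta}$ for some $\beta>0$, unique up to an additive constant. The right-hand side is the largest long-run mean of $F$. See [2], and [19] for the regularity.

**(F2)** Let $L$ be a linear uniformly elliptic operator in non-divergence form with bounded measurable coefficients. If $u\ge0$ is a periodic $C^2$ function, then $\max u\le C(\min u+\sup|Lu|)$. Here $C$ depends only on $d$ and the bounds on $L$. This is the Krylov–Safonov Harnack inequality [7, Chapter 9].

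**(F3)** Consider an Itô process on the torus $\mathbb T^d$ with bounded drift and bounded, uniformly non-degenerate diffusion. Its graph hits any closed subset of $[0,1]\times\mathbb T^d$ of measure at least $1/3$ with probability at least $c$. Here $c>0$ depends only on $d$ and the bounds [10].

By (F1) there are $w$ and $w_-$ with
$$
\max_a\{L^aw+f\}=\rho,\qquad \min_a\{L^aw_-+f\}=\rho_- .
$$
Define the bounded continuous functions
$$
r=\rho-L^aw-f\ge0,\qquad q=|h+\sigma^T\nabla w|^2 .
$$
Itô's formula gives Mandl's decomposition [13]: for every strategy,
$$
Y_t=\rho t+Z_t+w(x)-w(X_t),\qquad Z_t=M_t-R_t,\qquad R_t=\int_0^t r(\alpha_s,X_s)\,ds,\tag{3}
$$
where $M$ is a martingale with $M_0=0$ and $d\langle M\rangle_t=q(\alpha_t,X_t)\,dt$.

For $K\ge0$ consider a second ergodic equation,
$$
\min_a\{L^aw_K+q+Kr\}=s_K,\qquad \min w_K=0.\tag{4}
$$
It is solvable by (F1), because $w_K-Kw$ satisfies the equation with the Lipschitz cost $q+K(\rho-f)$.

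**LEMMA 2.1.** *The numbers $s_K$ are non-decreasing in $K$ and lie in $[0,\max q]$. There is $C_1\ge1$ such that $0\le w_K\le C_1$ for all $K$.*

*Proof.* The number $s_K$ is the least long-run mean of $q+Kr$, so it is non-negative and non-decreasing. Evaluating (4) at a maximum point of $w_K$, with an action for which $r=0$, gives $s_K\le\max q$.

At every $x$, a minimiser $a$ in (4) has $L^aw_K\le\max q$. An action $a'$ with $r(a',x)=0$ has $L^{a'}w_K\ge-\max q$. A measurable convex combination $L$ of the two operators therefore satisfies $|Lw_K|\le\max q$. Now apply (F2). ∎

We set
$$
\sigma_*^2=\lim_{K\to\infty}s_K,\qquad \omega(K)=\sigma_*^2-s_K\downarrow0 .
$$
The next lemma makes the hypotheses of the main theorem checkable.

**LEMMA 2.2.**

*i) $\rho_-=\rho$ if and only if $r\equiv0$.*

*ii) If $h=0$, then $\sigma_*=0$ if and only if $\max_af(a,x)$ does not depend on $x$.*

*iii) Suppose that $b,\sigma,h$ are uniformly Lipschitz in $a$, and that $r(a,x)\ge c|a-a_*(x)|^2$ for some function $a_*$. Then $\omega(K)=O(1/K)$. The bound on $r$ holds, for example, if $A$ is convex, $b$ and $\sigma\sigma^T$ are affine in $a$, and $f$ is uniformly strongly concave in $a$.*

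*Proof.* (i) If $r\equiv0$, then $w$ also solves the equation for $\rho_-$. Conversely, if $\rho_-=\rho$, then $L^a(w-w_-)\le0$ for each $a$. So $w-w_-$ is constant, and $r\le0$.

(ii) If $\max_af$ is constant, so is $w$, and $q=0$. Conversely, let $\sigma_*=0$. Then $s_0=0$, and $L^aw_0\le0$ along a measurable minimiser in (4). Hence $w_0$ is constant and $\min_aq=0$. This forces $\nabla w=0$ and $\max_af=\rho$.

(iii) We have $r(a_*(x),x)=0$, and $r$ is Hölder in $x$. Hence $a_*$ is Hölder. The linear equation $L^{a_*}\chi+q(a_*,\cdot)=s$ then has a periodic $C^2$ solution for some constant $s$. For all $a$,
$$
L^a\chi+q+Kr\ge s-C|a-a_*|+cK|a-a_*|^2\ge s-C/K .
$$
Comparing with (4) at the minimum and the maximum of $w_K-\chi$ gives $s-C/K\le s_K\le s$. In the stated example $r$ is strongly convex in $a$, which gives the quadratic bound. ∎

**REMARK 2.3.** Let $e(a,x)$ be continuous and periodic with $\min_ae(a,x)=0$, and let $\delta>0$. Choose a minimiser measurably at the current state, hold it until $X$ has moved a small fixed distance, and repeat. The updating times do not accumulate, because the coefficients are bounded. This defines a strategy in $\mathcal A$ with $e(\alpha_t,X_t)\le\delta$ for all $t$. We call it *$\delta$-sampled*. No equation with discontinuous coefficients has to be solved.

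## 3 Gaussian Comparison

Put $Q^K_t=\langle M\rangle_t+KR_t$. The following bounds are uniform in $K$.

**LEMMA 3.1.** *Let $0<\eta\le1/C_1$. For every strategy and all bounded stopping times $\zeta\le\zeta'$,*
$$
E\exp\Big(\eta\big[(1-\eta C_1)s_K(\zeta'-\zeta)-(Q^K_{\zeta'}-Q^K_\zeta)\big]\Big)\le2.\tag{5}
$$
*For the $\delta$-sampled strategy associated with (4),*
$$
E\exp\Big(\eta\big[(1-\eta C_1)Q^K_T-(s_K+\delta)T\big]\Big)\le2.\tag{6}
$$

*Proof.* Let $D_t$ be the exponential in (5) with $t\ge\zeta$ in place of $\zeta'$. Put $\varphi=1+\eta(C_1-w_K)$, so that $1\le\varphi\le1+\eta C_1\le2$. The drift of $D_t\varphi(X_t)$ is
$$
\eta D\big[-L^aw_K+(1-\eta C_1)s_K\varphi-(q+Kr)\varphi\big]\le\eta D\big[-L^aw_K+s_K-q-Kr\big]\le0 .
$$
This proves (5). For (6), take the corresponding exponential $D_t$ and $\varphi=1+\eta w_K$. The drift is now at most $\eta D[L^aw_K+q+Kr-s_K-\delta]\le0$. ∎

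In the rest of this section $\sigma_*>0$, and $N$ is a standard normal variable. Define
$$
\kappa_T=\sqrt{\frac T{\log T}},\qquad e_T=\log T\,\Big(1+\frac1{\kappa_T}\int_0^{\kappa_T}K\omega(K)\,dK\Big).
$$
Since $\omega(K)\to0$, we always have $e_T=o(\sqrt{T\log T})$. If $\omega(K)=o(1/\log K)$, then $e_T=o(\kappa_T)$. If $\omega(K)=O(1/K)$, then $e_T=O(\log T)$.

We consider levels $|k|\le(2\max|f|+1)T$. Put $\Lambda=\sqrt{n\log T}$, where $n\ge\sigma_*^2$ is a large constant. Every $L^m$ norm of $\sup_{t\le T}|Z_t|$ with $m<\infty$ is $O(T)$. By the Cauchy–Schwarz inequality, events of probability $O(T^{-n/2})$ therefore contribute $o(1)$ to the expectations below, even after integration over $[0,T]$. We call such events *negligible*. The event $\{|N|>\Lambda\}$ is one of them.

**PROPOSITION 3.2.** *There are a number $V_+=\sigma_*^2T+O(\sqrt{T\log T})$, a constant $C_2$ and a strategy such that, for $j\in\{1,p\}$ and all levels $k$,*
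$$
E(\rho T-C_2+k-Y_T)_+^j\le E(k-\sqrt{V_+}N)_+^j+1 .
$$

*Proof.* Use (6) with $K=T$, $\delta=1/T$ and $\eta=\Lambda/\sqrt T$. Outside an event of probability at most $2e^{-\Lambda^2}$,
$$
\langle M\rangle_T+TR_T\le V_+:=\frac{\sigma_*^2T+1+\Lambda\sqrt T}{1-\eta C_1}.
$$
Let $\zeta=T\wedge\inf\{t:\langle M\rangle_t>V_+\}$. Outside that negligible event we have $\zeta=T$ and $R_T\le C$. By (3), this gives $Y_T\ge\rho T-C_2+M_\zeta$.

By the Dambis–Dubins–Schwarz theorem, $M_\zeta$ is a Wiener process evaluated at a stopping time bounded by $V_+$. The function $y\mapsto(k-y)_+^j$ is convex, so optional stopping finishes the proof. ∎

The converse is the main estimate. A controller may pay the penalty $r$ in order to reduce the variance, and may decide to do so after observing the reward. We account for this with a variance budget. The penalty is converted into variance at a rate that decreases as the budget is spent.

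**PROPOSITION 3.3.** *There are a number $V_-=\sigma_*^2T-O(\kappa_Te_T)$ and a constant $C_3$ such that, for every strategy and all levels $k$,*
$$
E(k+C_3\log T-Z_T)_+^p\ge E(k-\sqrt{V_-}N)_+^p-1 .
$$

*Proof.* Fix $K_0\ge2C_1$ with $s_{K_0}\ge\sigma_*^2/2$. Put $K_j=2^{j/2}K_0$ and $B_j=\Lambda^2K_j^2$. For $V_-\in(B_0,\sigma_*^2T]$, to be chosen, define the budget by
$$
V_0=V_-,\qquad dV_t=-(q+K_jr)(\alpha_t,X_t)\,dt\quad\text{while }V_t\in(B_j,B_{j+1}].
$$
Let $\zeta_j=T\wedge\inf\{t:V_t\le B_j\}$.

*Step 1: the budget is spent before time $T$.* Only the $O(\log T)$ indices with $B_j<V_-$ matter, and for them $K_j\le\kappa_T$. On $[\zeta_{j+1},\zeta_j]$ the increment of $Q^{K_j}$ is at most
$$
\Delta_j=(B_{j+1}\wedge V_-)-B_j\le B_j .
$$
Apply (5) with $\eta=1/K_j$. Outside a negligible event, for all these $j$,
$$
(1-C_1/K_j)\,s_{K_j}(\zeta_j-\zeta_{j+1})\le\Delta_j+\Lambda^2K_j .
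$$
Consequently
$$
\sigma_*^2(\zeta_j-\zeta_{j+1})\le\Delta_j+C\Lambda^2\big(K_j+K_j^2\omega(K_j)\big).
$$
Since $\omega$ is non-increasing, $K_j^2\omega(K_j)\le4\int_{K_j/\sqrt2}^{K_j}K\omega(K)\,dK$. Summation gives
$$
\sigma_*^2\zeta_0\le V_--B_0+C'\kappa_Te_T,
$$
where $C'$ does not depend on $V_-$. Choose $V_-=\sigma_*^2T-C'\kappa_Te_T$, which is allowed because $\kappa_Te_T=o(T)$. Then, outside a negligible event, $\zeta_0<T$ and so $V_{\zeta_0}=B_0$.

*Step 2: paying the penalty does not help.* Let $\ell(y)=(k-y)_+^p$ and $U(v,y)=E\ell(y+\sqrt vN)$. Then $U_v=\frac12U_{yy}$ and $U_y\le0$. Gaussian integration by parts gives $U_{yy}=v^{-1/2}E[\ell'(y+\sqrt vN)N]$. We split this expectation at $|N|=\Lambda$ and use that $\ell'$ has one sign. For $v\le\sigma_*^2T$ we obtain
$$
U_{yy}\le v^{-1/2}\big(\Lambda|U_y|+C(T+|y|)^{p-1}T^{-n/4}\big).
$$
While $V_t\in(B_j,B_{j+1}]$ we have $K_j\le\sqrt{V_t}/\Lambda$. In Itô's formula for $U(V_t,Z_t)$ the terms containing $q$ cancel. The remaining drift is
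$$
r\Big(|U_y|-\tfrac12K_jU_{yy}\Big)\ge-C(T+|Z_t|)^{p-1}T^{-n/4}.
$$
Together with Step 1 this gives
$$
U(V_-,0)\le EU(B_0,Z_{\zeta_0})+o(1)\le E\ell\big(Z_{\zeta_0}-\Lambda\sqrt{B_0}\big)+o(1).
$$
The process $Z$ is a supermartingale, and $\ell$ is convex and non-increasing. Hence replacing $\zeta_0$ by $T$ can only increase the last expectation. Finally, $\Lambda\sqrt{B_0}=K_0n\log T$. ∎

## 4 Asymptotics of Value Functions

### 4.1 The static problem

For $V\ge0$ let
$$
H(V)=\max_{k\in\mathbb R}\big\{k-\theta E(k-\sqrt VN)_+^p\big\}.
$$
The maximiser $k_V$ satisfies
$$
p\theta\,E(k_V-\sqrt VN)_+^{p-1}=1.\tag{7}
$$
Write $k_V=-u\sqrt V$ and let $V\to\infty$, so that $u\to\infty$. We have
$$
E(N-u)_+^m\sim\Gamma(m+1)\,u^{-m-1}e^{-u^2/2}/\sqrt{2\pi}.
$$
Thus (7) gives
$$
u^2+p\log u^2=(p-1)\log V+\log\frac{\theta^2\Gamma(p+1)^2}{2\pi}+o(1),
$$
and $H(V)=-\sqrt V\,\big(u+(1+o(1))/u\big)$. Therefore
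$$
H(V)=-\sqrt V\Big((p-1)\log V-p\log\big((p-1)\log V\big)+\log\frac{e^2\theta^2\Gamma(p+1)^2}{2\pi}+o(1)\Big)^{1/2}.\tag{8}
$$

The function $s\mapsto H(s^2)$ is concave, being a partial maximum of a jointly concave function of $(k,s)$. Compare its slope at $s$ with the chords over $[0,s]$ and $[s,2s]$, and use (8). For $V\le V'$, both of order $T$, this yields
$$
c\,\frac{V'-V}{\kappa_T}\le H(V)-H(V')\le C\,\frac{V'-V}{\kappa_T}.\tag{9}
$$

### 4.2 Removing the surplus

In this subsection $\rho_-<\rho$. Put $\delta_0=(\rho-\rho_-)/2$ and $\rho_0=\rho-\delta_0$.

**LEMMA 4.1.** *Let $k\ge\rho_0T$, and let $\alpha$ be any strategy, with accumulated reward $Y$. There is a strategy $\alpha'$ whose accumulated reward $Y'$ satisfies*
$$
|Y'_T-k|\le\max\{(k-Y_T)_+,\ \xi\},
$$
*where $\xi\ge0$ and each moment of $\xi$ is bounded uniformly in $T$, $k$ and $\alpha$.*

*Proof.* Follow $\alpha$ until
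$$
\zeta=T\wedge\inf\{t:\ Y_t+\rho(T-t)-k\ge(T-t)^{2/3}\}.
$$
On $\{\zeta=T\}$ we have $Y'_T=Y_T\le k$, and we take $\xi=0$.

On $\{\zeta<T\}$ put $\tau=T-\zeta$, $S_t=Y'_t+\rho_0(T-t)-k$ and $\xi=|S_T|$. If $\zeta>0$, then $S_\zeta=\tau^{2/3}-\delta_0\tau$. If $\zeta=0$, then $S_\zeta\le0$. In both cases
$$
\tau^{2/3}-\delta_0\tau\le S_\zeta\le C .
$$

After $\zeta$, sample as in Remark 2.3 with accuracy $\delta=\min(\delta_0/2,1/T)$, and also update whenever $S$ has moved by $1$. At an update, choose a maximiser of $L^aw+f$ if $S\le0$, and a minimiser of $L^aw_-+f$ otherwise. Below, $X$ and $M$ refer to this strategy. By construction:

- while $S_t<-1$, the drift of $S+w(X)$ is at least $\delta_0-\delta$;
- while $S_t>1$, the drift of $S+w_-(X)$ is at most $-\delta_0+\delta$.

All drifts and diffusion coefficients of these two processes are bounded.

Suppose first that $S$ stays below $-1$ on $[\zeta,T]$. Then
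$$
-1>S_T\ge\tau^{2/3}-C+M_T-M_\zeta,
$$
so $\xi\le C+(|M_T-M_\zeta|-\tau^{2/3})_+$. Given $\mathcal F_\zeta$, the increment of $M$ is sub-Gaussian with variance parameter $C\tau$. Hence each moment of this bound is bounded uniformly in $\tau$.

Otherwise let $\zeta'$ be the first time $t\ge\zeta$ with $S_t\ge-1$, so that $|S_{\zeta'}|\le C$. For a small fixed $\eta>0$ put
$$
\mathcal V_t=e^{\eta(S_t+w_-(X_t))}+e^{-\eta(S_t+w(X_t))}.
$$
When $S_t>1$, the drift of the first term is at most $-\eta\delta_0/4$ times that term, while the second term and its drift are bounded. The case $S_t<-1$ is symmetric, and everything is bounded when $|S_t|\le1$. So $\mathcal V$ has drift at most $C-c\mathcal V$. It follows that $E[e^{\eta|S_T|}\mid\mathcal F_{\zeta'}]\le C$. ∎

**LEMMA 4.2.** *There is a constant $C$ with the following property. Suppose that $m+k_V\ge\rho_0T+C$, and that some strategy satisfies*
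$$
E(m+k_V-Y_T)_+^j\le E(k_V-\sqrt VN)_+^j+1,\qquad j\in\{1,p\}.
$$
*Then $v_T\ge m+H(V)-C$.*

*Proof.* Apply Lemma 4.1 with $k=m+k_V-c_0$, where the constant $c_0\ge0$ is chosen below. Let $G'_T$ be the new total reward.

Since $p\ge2$, (7) bounds $E(k_V-\sqrt VN)_+$ by a constant. Hence $|EG'_T-k|\le C_4$, where $C_4$ does not depend on $c_0$. Take $c_0=C_4+\sup|\Phi|$. Then
$$
|G'_T-EG'_T|\le|Y'_T-k|+c_0\le\max\{(m+k_V-Y_T)_+,\ \xi+c_0\}.
$$
Therefore $v_T^{\alpha'}\ge m+k_V-\theta E(k_V-\sqrt VN)_+^p-C$. ∎

### 4.3 The main theorem

**THEOREM 4.3.** *Assume (A$_P$), and fix $\theta>0$ and $p\ge2$. The following hold as $T\to\infty$.*

*i) If $\sigma_*>0$ and $\rho_-<\rho$, then*
$$
-C\log T\le v_T-\rho T-H(\sigma_*^2T)\le Ce_T.\tag{10}
$$
*In particular, $\rho T-v_T\sim\sigma_*\sqrt{(p-1)T\log T}$. If in addition $\omega(K)=o(1/\log K)$, then $v_T-\rho T$ has the expansion (8) with $V=\sigma_*^2T$, which for $p=2$ is (2). If $\omega(K)=O(1/K)$, then*
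$$
v_T=\rho T+H(\sigma_*^2T)+O(\log T).
$$

*ii) If $\sigma_*=0$, then $v_T=\rho T+O(1)$.*

*iii) If $\sigma_*>0$ and $\rho_-=\rho$, then $\rho T-v_T\sim\theta\sigma_*^pT^{p/2}E|N|^p$.*

*Proof.* (i) Proposition 3.2 and Lemma 4.2, with $m=\rho T-C_2$, give
$$
v_T\ge\rho T+H(V_+)-C.
$$

For the upper bound take any strategy. By (3), $G_T\le\rho T+Z_T+C_5$ for a constant $C_5$. Put $k=EG_T-\rho T-C_5-C_3\log T$. By Proposition 3.3,
$$
E|G_T-EG_T|^p\ge E(k+C_3\log T-Z_T)_+^p\ge E(k-\sqrt{V_-}N)_+^p-1 .
$$
Hence $v_T^\alpha\le\rho T+H(V_-)+C\log T$.

By (9), $|H(V_+)-H(\sigma_*^2T)|\le C\log T$ and $|H(V_-)-H(\sigma_*^2T)|\le Ce_T$. This proves (10). The remaining claims follow from (8) and the bounds on $e_T$ in Section 3. Note that an error $o(\kappa_T)$ is absorbed by the term $o(1)$ in (8).

(ii) By (3), $v_T\le\rho T+C$. Apply (6) with $K=1$, $\delta=1/T$ and $\eta=1/(2C_1)$. Since $s_1=0$, the sampled strategy has $E\exp(c(\langle M\rangle_T+R_T))\le C$. Each moment of $G_T-\rho T$ is then bounded.

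(iii) Here $r\equiv0$, so $s_0=\sigma_*^2$. For every strategy, $EG_T=\rho T+O(1)$ and $G_T-EG_T=M_T+O(1)$. The variables $|M_T/\sqrt T|^p$ are uniformly integrable, because $q$ is bounded.

Fix $\varepsilon>0$. By (5), $\langle M\rangle_T\ge(1-\varepsilon)\sigma_*^2T$ with probability tending to one, uniformly over strategies. By (6), the sampled strategy has $\langle M\rangle_T\le(1+\varepsilon)\sigma_*^2T$ with probability tending to one. Time change and optional stopping now give $\inf_\alpha E|M_T|^p\sim\sigma_*^pT^{p/2}E|N|^p$. ∎

**REMARK 4.4.** Neither remainder $O(\log T)$ nor $o(\sqrt{T\log T})$ can be improved in the class (1). Take $A=[0,1]$, $f=-F(a)$ and $|h|=1-a/2$, where $F$ is continuous and strictly increasing with $F(0)=0$. Then $w$ is constant, $\rho=0>\rho_-$ and $\sigma_*=1$.

A constant action $a$ makes $Y_T$ Gaussian. For small $a$, Lemma 4.2 and (9) give
$$
v_T-H(T)\ge ca\sqrt{T\log T}-F(a)T-C .
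$$
If $F(a)=a^2$, then $\omega(K)=O(1/K)$, and the right-hand side reaches a positive multiple of $\log T$. In general we may choose $a=F^{-1}(1/T)$, and this tends to zero as slowly as we like when $F$ is flat enough at $0$. So the finer expansion (2) does require a condition on $\omega$.

## 5 Optimal Strategies

### 5.1 Precommitment strategies

In case (i) of Theorem 4.3, the proof gives an explicit $Ce_T$-optimal strategy.

1. Fix the target $k=\rho T+k_{V_+}-C$.
2. Use the sampled minimiser of (4) with $K=T$, until the projected surplus $Y_t+\rho(T-t)-k$ reaches $(T-t)^{2/3}$.
3. From then on, switch between maximising and minimising the mean so as to arrive at $k$.

The parameter $\theta$ enters only through the target. All equations to be solved are non-degenerate and involve the variable $x$ alone. The theorem also determines the risk carried by any nearly optimal strategy.

**COROLLARY 5.1.** *Let $p=2$, $\sigma_*>0$, $\rho_-<\rho$ and $\omega(K)=o(1/\log K)$. Any strategies $\alpha^T$ with $v_T-v_T^{\alpha^T}=o(\kappa_T)$ satisfy*
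$$
\operatorname{Var}G_T\sim\frac{\sigma_*}{\theta}\sqrt{\frac T{\log T}} .
$$

*Proof.* Use $\alpha^T$ in the problem with another parameter $\theta'>0$. By (2),
$$
(\theta'-\theta)\operatorname{Var}G_T\ge v_T(\theta)-v_T(\theta')-o(\kappa_T)=\sigma_*\kappa_T\big(\log(\theta'/\theta)+o(1)\big).
$$
Let $T\to\infty$, and then let $\theta'\to\theta$ from each side. ∎

### 5.2 Strategies that ignore the accumulated reward

Call a Borel feedback $a(t,x)$, periodic in $x$, *well-posed* if its closed-loop equation has a solution, unique in law, from every $(t,x)$. The solution is then a strong Markov process [20]. The feedback may depend on $T$.

**THEOREM 5.2.** *Assume (A$_P$) and $\sigma_*>0$. There are $c,C>0$ such that every strategy $\alpha_t=a(t,X_t)$ given by a well-posed periodic feedback satisfies*
$$
v_T^\alpha\le(\rho-c)T+C .
$$

*Proof.* By the Markov property, $E[G_T\mid\mathcal F_t]=Y_t+g(t,X_t)$ for a bounded Borel function $g$, periodic in $x$. We first show that $\operatorname{osc}g(t,\cdot)\le C$.

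Let $g(t+1,\cdot)$ have infimum $m$ and oscillation $D$. One of the sets $\{g\ge m+D/2\}$ and $\{g\le m+D/2\}$ contains a closed subset of $[t,t+1]\times\mathbb T^d$ of measure at least $1/3$. Stop the process on hitting this subset or at time $t+1$. By (F3),
$$
\operatorname{osc}g(t,\cdot)\le(1-c/2)D+2\max|f| .
$$
Iterating backwards from $[T-1,T]$ proves the claim.

Now divide time into blocks of length $S$, and let $\Delta$ denote an increment over one block. Let $\Delta J$ be the increment of the martingale $J_t=E[G_T\mid\mathcal F_t]$. By (3), $\Delta J-\Delta M+\Delta R$ differs from a deterministic number by at most a constant independent of $S$. Since $0\le\Delta R\le CS$, taking variances gives
$$
E(\Delta M)^2\le3E(\Delta J)^2+CS\,E\Delta R+C .
$$
On the other hand, (4) gives $E(\Delta M)^2+KE\Delta R\ge s_KS-C_1$.

Fix $K$ with $s_K>0$, and then fix $S$ large. We obtain $1\le3E(\Delta J)^2+CE\Delta R$ on every block. Summing,
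$$
\lfloor T/S\rfloor\le3\operatorname{Var}G_T+CER_T .
$$
It remains to note that $\rho T-v_T^\alpha\ge ER_T+\theta\operatorname{Var}G_T-C$, by (3) and the inequality $|z|^p\ge z^2-1$. ∎

The theorem applies to equilibrium strategies [5], dynamically optimal strategies [16] and risk-sensitive optimal strategies whenever they are given by such a feedback. In case (i) of Theorem 4.3, each of them then falls short of the precommitment value by at least a multiple of $T$.

## 6 Compounded Rewards

Let $Y$ now be the logarithm of discounted wealth, and put
$$
u_T=\sup_{\alpha\in\mathcal A}\big\{Ee^{Y_T}-\theta\operatorname{Var}e^{Y_T}\big\}.
$$
For example, $a$ may be a vector of portfolio proportions and $X$ a factor process. With excess returns $\mu(x)$ and volatility $\Sigma(x)$, we have $f=a\cdot\mu-\frac12|\Sigma^Ta|^2$ and $h=\Sigma^Ta$. Such constrained problems are usually solved numerically [21].

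For $\gamma>0$ put
$$
\mathcal L^a_\gamma=L^a-\gamma(\sigma h)\cdot\nabla+\tfrac12\gamma^2|h|^2-\gamma f .
$$
The optimal risk-sensitive rate $\lambda(\gamma)$ is defined by
$$
\min_a\mathcal L_\gamma^a\varphi=-\gamma\lambda(\gamma)\varphi,\qquad \varphi>0\ \text{ periodic and }C^2.\tag{11}
$$

We recall the standard existence argument. For a large constant $c_1$, the inverse $\mathcal K$ of $c_1-\min_a\mathcal L^a_\gamma$ is order preserving, continuous and compact on $C(\mathbb T^d)$. For $g\ge0$ it satisfies $c\min g\le\mathcal Kg\le C\max g$. Schauder's theorem gives $\varphi_\varepsilon\ge0$ with $\max\varphi_\varepsilon=1$ and $\mathcal K(\varphi_\varepsilon+\varepsilon)=m_\varepsilon\varphi_\varepsilon$, where $c\le m_\varepsilon\le2C$. A limit point as $\varepsilon\to0$ solves (11). It is $C^2$ by [19] and positive by (F2).

**THEOREM 6.1.** *Assume (A$_P$), and suppose that $f(a_0,\cdot)=0$ and $h(a_0,\cdot)=0$ for some $a_0\in A$. Then, for every $\theta>0$,*
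$$
\lim_{T\to\infty}\frac1T\log u_T=\nu:=\sup_{\gamma>0}\frac{\gamma\lambda(\gamma)}{1+\gamma}.
$$

The proof uses the link between downside risk and risk-sensitive control developed in [8, 15, 17]. It needs no differentiability or concavity of $\gamma\lambda(\gamma)$.

*Proof.* By (11), $e^{-\gamma Y_t+\gamma\lambda(\gamma)t}\varphi(X_t)$ is a submartingale. Hence, for every strategy,
$$
E[e^{-\gamma(Y_t-Y_s)}\mid\mathcal F_s]\ge c\,e^{-\gamma\lambda(\gamma)(t-s)},\qquad c=\min\varphi/\max\varphi.\tag{12}
$$
The $1/T$-sampled strategy for (11) has $Ee^{-\gamma Y_T}\le Ce^{-\gamma\lambda(\gamma)T}$. Using $a_0$ and Jensen's inequality, we see that $0\le\lambda(\gamma)\le\max f$. By (F2), the constant in (12) can be taken uniform for $\gamma$ in bounded sets.

*Lower bound.* The action $a_0$ gives $u_T\ge1$. If $\lambda(\gamma)>0$, put $k=\gamma\lambda(\gamma)T/(1+\gamma)-c_0$. Follow the sampled strategy until $Y$ reaches $k$, and use $a_0$ afterwards. The level is missed with probability
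$$
\pi\le Ce^{\gamma(k-\lambda(\gamma)T)}=Ce^{-(1+\gamma)c_0}e^{-k}.
$$
For a large constant $c_0$ we get $u_T\ge e^k(1-\pi)-\theta e^{2k}\pi\ge e^k/2$.

*Upper bound.* Fix $\varepsilon>0$ and $\bar\gamma>(\nu+\varepsilon)/\varepsilon$. Let $c\le1$ be a constant for which (12) holds on $(0,\bar\gamma]$. Choose $S$ with $(c/4)^{1/S}\ge e^{-\varepsilon}$.

For $t-s\le S$ put $\Delta=Y_t-Y_s-\nu(t-s)$. Since $\gamma\lambda(\gamma)\le\nu(1+\gamma)$, (12) gives
$$
E[e^{-\gamma\Delta}\mid\mathcal F_s]\ge ce^{-\nu(t-s)},\qquad 0\le\gamma\le\bar\gamma .
$$
By continuity in $\gamma$, this also holds for $\mathcal F_s$-measurable $\gamma$. As the coefficients are bounded, there is a constant $B$ with
$$
E[e^{\bar\gamma|\Delta|};\,|\Delta|>B\mid\mathcal F_s]\le\tfrac c2e^{-\nu S}.
$$

Let $\Theta(y)=\int_0^y\min(z_+/B^2,\bar\gamma)\,dz$. For $|\Delta|\le B$ we have $\Theta(y+\Delta)\le\Theta(y)+\Theta'(y)\Delta+\frac12$. Take $y=Y_s-\nu s$ and $\gamma=\Theta'(y)$. Then
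$$
E[e^{-\Theta(Y_t-\nu t)}\mid\mathcal F_s]\ge\tfrac c4\,e^{-\nu(t-s)}e^{-\Theta(Y_s-\nu s)}.
$$
Iteration gives $Ee^{-\Theta(Y_T-\nu T)}\ge\frac c4e^{-(\nu+\varepsilon)T}$. Since $e^{-\Theta(\varepsilon T)}\le Ce^{-\bar\gamma\varepsilon T}$, every strategy satisfies, for large $T$,
$$
P\big(Y_T\le(\nu+\varepsilon)T\big)\ge\tfrac c8e^{-(\nu+\varepsilon)T}.
$$

Consider a strategy with positive value and with mean $m=Ee^{Y_T}\ge2e^{(\nu+\varepsilon)T}$. Its variance is at most $m/\theta$. By Chebyshev's inequality, the last probability is at most $4/(\theta m)$. Thus $m\le Ce^{(\nu+\varepsilon)T}$, and so $u_T\le Ce^{(\nu+\varepsilon)T}$. ∎

**REMARK 6.2.** Let $\mu$ and $\Sigma$ be constant, with $\Sigma\Sigma^T$ invertible and $0\in A$. Then $\lambda(\gamma)=\max_a\{a\cdot\mu-\frac{1+\gamma}2|\Sigma^Ta|^2\}$. Maximising over $\gamma$ gives
$$
\nu=\max_{a\in A}\Big(\sqrt{(a\cdot\mu)_+}-|\Sigma^Ta|/\sqrt2\Big)_+^2 .
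$$
Put $\mathcal S^2=\mu^T(\Sigma\Sigma^T)^{-1}\mu$. Since $a\cdot\mu\le\mathcal S|\Sigma^Ta|$, we have $\nu\le\mathcal S^2/8$. Equality holds if $A$ contains the half-Kelly portfolio $\frac12(\Sigma\Sigma^T)^{-1}\mu$. Holding that portfolio until a target is reached then attains the optimal rate. In the unconstrained problem of [23], where wealth may become negative, the rate is $\mathcal S^2$.

## 7 Concluding Remarks

Under (A$_P$) we have found the long-horizon behaviour of the mean-variance value, and of its analogues for all absolute central moments of order $p\ge2$. In the main case, ergodic equations in the original state and a one-dimensional Gaussian maximisation replace the degenerate HJB equation, up to an error of order $e_T$. The accumulated reward is used only to detect a surplus and remove it. Well-posed periodic feedbacks that ignore it lose at least a multiple of $T$.

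Periodicity and non-degeneracy were used to obtain bounded solutions of the ergodic equations and the estimates (F2) and (F3). We have not treated recurrent diffusions on unbounded state spaces. We have also not identified the coefficient of the $\log T$ remainder.

## References

[1] G. Aivaliotis, A. Yu. Veretennikov, An HJB approach to a general continuous-time mean-variance stochastic control problem, arXiv:1508.05835.

[2] M. Arisawa, P.-L. Lions, On ergodic stochastic control, *Comm. Partial Differential Equations* 23 (1998).

[3] A. Arlotto, J. M. Steele, A central limit theorem for temporally non-homogenous Markov chains with applications to dynamic programming, arXiv:1505.00749.

[4] T. R. Bielecki, H. Jin, S. R. Pliska, X. Y. Zhou, Continuous-time mean-variance portfolio selection with bankruptcy prohibition, *Math. Finance* 15 (2005).

[5] T. Björk, A. Murgoci, X. Y. Zhou, Mean-variance portfolio optimization with state-dependent risk aversion, *Math. Finance* 24 (2014).

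[6] X. Cui, D. Li, S. Wang, S. Zhu, Better than dynamic mean-variance: time inconsistency and free cash flow stream, *Math. Finance* 22 (2012).

[7] D. Gilbarg, N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, 2nd ed., Springer, 1983.

[8] H. Hata, H. Nagai, S.-J. Sheu, Asymptotics of the probability minimizing a "down-side" risk, *Ann. Appl. Probab.* 20 (2010).

[9] H. Jasso-Fuentes, O. Hernández-Lerma, Optimal ergodic control of Markov diffusion processes with minimum variance, *Stochastics* 85 (2013).

[10] N. V. Krylov, M. V. Safonov, An estimate of the probability that a diffusion process hits a set of positive measure, *Soviet Math. Dokl.* 20 (1979).

[11] D. Li, W.-L. Ng, Optimal dynamic portfolio selection: multiperiod mean-variance formulation, *Math. Finance* 10 (2000).

[12] F. Maccheroni, M. Marinacci, A. Rustichini, M. Taboga, Portfolio selection with monotone mean-variance preferences, *Math. Finance* 19 (2009).

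[13] P. Mandl, On the variance in controlled Markov chains, *Kybernetika* 7 (1971); Estimation and control in Markov chains, *Adv. Appl. Probab.* 6 (1974).

[14] S. Mannor, J. N. Tsitsiklis, Mean-variance optimization in Markov decision processes, arXiv:1104.5601.

[15] H. Nagai, Downside risk minimization via a large deviations approach, *Ann. Appl. Probab.* 22 (2012).

[16] J. L. Pedersen, G. Peskir, Optimal mean-variance portfolio selection, *Math. Financ. Econ.* 11 (2017).

[17] H. Pham, Long time asymptotics for optimal investment, arXiv:1408.6455.

[18] J. Piribauer, O. Sankur, C. Baier, The variance-penalized stochastic shortest path problem, *ICALP* 2022.

[19] M. V. Safonov, On the classical solution of nonlinear elliptic equations of second order, *Math. USSR-Izv.* 33 (1989).

[20] D. W. Stroock, S. R. S. Varadhan, *Multidimensional Diffusion Processes*, Springer, 1979.

[21] J. Wang, P. A. Forsyth, Numerical solution of the Hamilton-Jacobi-Bellman formulation for continuous time mean variance asset allocation, *J. Econom. Dynam. Control* 34 (2010).

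[22] P. Yu, J. Y. Yu, H. Xu, Central-limit approach to risk-aware Markov decision processes, arXiv:1512.00583.

[23] X. Y. Zhou, D. Li, Continuous-time mean-variance portfolio selection: a stochastic LQ framework, *Appl. Math. Optim.* 42 (2000).
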